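\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{Exact asymptotics in Nielsen's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_{n,m}$ be the probability that a Haar-random pure state in $\mathbb C^n\otimes\mathbb C^m$, where $m\ge n$, can be converted into an independent one by local operations and classical communication. Nielsen conjectured that $P_{n,m}\to0$ as $n\to\infty$, and Jain, Kwan and Michelen proved this without a rate.

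We determine $P_{n,m}$ up to a factor $1+o(1)$. If $n\to\infty$ and $m-n\to\infty$, then $P_{n,m}\sim C_\infty(1/n-1/m)^{4\vartheta/3}$. If $n\to\infty$ and $m-n=a$ is fixed, then $P_{n,m}\sim C_an^{-8\vartheta/3}$. Here $\vartheta\in[1/4,1/2]$ is the persistence exponent of half-integrated Brownian motion, and the constants are positive and finite but not explicit. This proves the power law predicted numerically by Cunden, Facchi, Florio and Gramegna. The same formulas, with the same exponents, hold for majorisation in the trace-normalised $\beta$-Laguerre ensemble for every fixed $\beta>0$.
\end{abstract}

\maketitle

\section{Introduction}

Two parties who share a pure state $|\psi\rangle\in\mathbb C^n\otimes\mathbb C^m$ may try to turn it into another state $|\phi\rangle$ by local operations and classical communication (LOCC). Nielsen~\cite{Nie} showed that they can succeed with certainty exactly when the entanglement spectrum of $|\phi\rangle$ majorises that of $|\psi\rangle$. He conjectured that for independent Haar-random states this happens with probability tending to zero as the dimensions grow.

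The conjecture was proved by Jain, Kwan and Michelen~\cite[Theorem~1.1]{JKM}. Their argument applies a central limit theorem to finitely many convex test functions at a time, and gives no rate. They leave open the rate of decay, as well as the real and quaternionic cases. We are not aware of any published rate. (For the uniform measure on the simplex, \cite{JKM} does give a polynomial upper bound. See \cite{CFFG21,BCGL} for other work on majorisation under that measure.)

There is, however, a precise prediction. From simulations with $m=cn$, Cunden, Facchi, Florio and Gramegna~\cite{CFFG20} conjectured that the probability behaves like $b(c)n^{-\theta}$, with $\theta\approx2/5$ for $c>1$ and $\theta\approx4/5$ for $c=1$. In this paper we prove an asymptotic formula of this kind, for every relationship between $n$ and $m$. We work with the following family of ensembles.

\begin{definition*}
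For $\beta>0$ and integers $m\ge n$, the \emph{$\beta$-Laguerre ensemble} is the law on $(0,\infty)^n$ with density proportional to
\[\prod_{i<j}|\mu_i-\mu_j|^\beta\prod_i\mu_i^{\beta(m-n+1)/2-1}e^{-\beta\mu_i/2}.\]
Its \emph{trace-normalised} version is the law of $(\mu_i/\sum_j\mu_j)_{i\le n}$.
\end{definition*}

For $\beta=2$ the trace-normalised ensemble is the entanglement spectrum of a Haar-random state. The values $\beta=1,4$ correspond to real and quaternionic states.

The exponent in our result comes from a Gaussian problem. For a standard Brownian motion $W$, the process
\begin{equation}\label{eq:RL}
X(u)=\sqrt2\,e^{-u}\int_0^{e^u}(e^u-y)^{1/2}\,dW(y),\qquad u\in\R,
\end{equation}
is stationary with unit variance. Define $\vartheta$ by
\[\P[X\ge0\text{ on }[0,T]]=e^{-\vartheta T+o(T)}.\]
This is the persistence exponent of half-integrated Brownian motion; see \cite{AD,AK}. Aurzada and Dereich~\cite{AD} showed that such exponents are non-increasing in the order of integration. With Sinai's result for integrated Brownian motion~\cite{Sin}, this gives $1/4\le\vartheta\le1/2$.

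\begin{theorem}\label{thm:main}
Fix $\beta>0$. Let $\lambda^{(1)},\lambda^{(2)}$ be independent samples from the trace-normalised $\beta$-Laguerre ensemble with parameters $m\ge n$, each sorted in decreasing order, and let
\[P_{n,m}=\P\big[\lambda^{(1)}_k+\dots+\lambda^{(1)}_n\le\lambda^{(2)}_k+\dots+\lambda^{(2)}_n\text{ for all }k\le n\big].\]
There are constants $C_\infty,C_0,C_1,\ldots\in(0,\infty)$, depending on $\beta$, such that the following hold.
\begin{enumerate}
\item If $n\to\infty$ and $m-n\to\infty$, at any relative rate, then
\[P_{n,m}=(C_\infty+o(1))\Big(\frac1n-\frac1m\Big)^{4\vartheta/3}.\]
\item If $a\ge0$ is a fixed integer and $n\to\infty$, then
\[P_{n,n+a}=(C_a+o(1))\,n^{-8\vartheta/3}.\]
\end{enumerate}
\end{theorem}

So the exponent for $c=1$ is exactly twice the exponent for $c>1$, and for $c>1$ the prefactor is $b(c)=C_\infty(1-1/c)^{4\vartheta/3}$. Passing to subsequences also shows that $P_{n,m}$ has order $((m-n+1)/(mn))^{4\vartheta/3}$ for large $n$, uniformly in $m\ge n$, and that $C_a\sim C_\infty a^{4\vartheta/3}$ as $a\to\infty$.

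\begin{remark*}
The dependence on $c$ can be seen in the existing data. At $n=500$, the six fitted curves with $c>1$ in \cite[Table~1]{CFFG20} all lie within $2\%$ of $0.423\,(1/n-1/m)^{0.405}$. This suggests that $\vartheta\approx0.30$. We do not obtain closed forms for $\vartheta$ or for the constants, nor a rate for the $o(1)$ terms.
\end{remark*}

\subsection{Discussion of proof ideas}

Majorisation says that a difference of statistics $\sum_i(\lambda_i-x)_+$ is nonnegative for every $x$. Away from the edges of the spectrum this difference is nearly Gaussian. After trace-normalisation, and in a suitable coordinate on the Marchenko--Pastur interval, the Gaussian process is exactly \eqref{eq:RL}. The approximation stops at the scale of the extreme eigenvalues. This leaves an interval of length about $\frac43\log(mn/(m-n+1))$, which explains the exponents.

To reach the leading constant we must control the approximation \emph{conditionally} on the rare event, down to the microscopic scale. Our starting point is a random three-term recurrence of Forrester and Rains~\cite{FR}, viewed as a tridiagonal matrix pencil. We show that the eigenvalues near either edge depend essentially only on an initial segment of its entries, even at the hard edge. A deterministic resolvent estimate then shows that each statistic $\sum_i(\lambda_i-x)_+$ is nearly linear in those entries. A failure of the Gaussian approximation at a given scale is therefore both unlikely and local.

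The other ingredient is exponential decay of correlations for $X$ conditioned to stay above a barrier. We obtain it by combining the Helffer--Sj\"ostrand covariance formula~\cite{HS} with the exponential weights of Combes and Thomas~\cite{CT}. It shows that unlikely local events remain unlikely under the conditioning. It also gives exact asymptotics for the Gaussian persistence probability. (For rough fractional Brownian motion, sharp persistence asymptotics were obtained by a different method in \cite{Mon}.) Finally, the noise near the edges has a limiting conditional law, and this identifies the constant.

\section{Proof of the asymptotic formula}\label{sec:main}

Here we prove Theorem~\ref{thm:main}, assuming four lemmas whose proofs occupy Sections~\ref{sec:gauss}--\ref{sec:integrals}.

Put $\alpha=\beta/2$ and $a=m-n$. By passing to subsequences we may assume that $n/m\to\gamma\in[0,1]$, and that either $a$ is constant or $a\to\infty$. If $a$ is constant we call the lower edge of the spectrum \emph{hard}. All other edges are \emph{soft}. Let
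\[N=\begin{cases}(mn/a)^{4/3}&\text{if }a\to\infty,\\ n^{8/3}&\text{if $a$ is constant,}\end{cases}\qquad\qquad \P^*=N^\vartheta\,\P .\]
We must show that $N^\vartheta P_{n,m}$ has a positive finite limit which depends only on $\beta$ (and on $a$, if $a$ is constant). Throughout, $n$ is large. The constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $\beta$ and on the sequence of pairs $(n,m)$.

\subsection{A tridiagonal pencil}

The following is the recurrence of \cite[Section~5.2]{FR}, written as a determinant.

\begin{theorem}[Forrester--Rains]
Let $A_1,\dots,A_n,B_1,\dots,B_{n-1}$ be independent, where $\alpha A_j$ and $\alpha B_j$ are standard gamma variables with shapes $\alpha(a+j)$ and $\alpha(n-j)$. Let $\mathsf A=\operatorname{diag}(A_j)$, and let $\mathsf T$ be the symmetric tridiagonal matrix with zero diagonal and $\mathsf T_{j,j+1}=\sqrt{B_j}$. Then the zeros of the polynomial $\det(z-\mathsf A-\sqrt z\,\mathsf T)$ form a sample from the $\beta$-Laguerre ensemble.
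\end{theorem}

Indeed, the minors in the bottom right corner satisfy $P_{j+1}=(z-A_{n-j})P_j-zB_{n-j}P_{j-1}$. We call the zeros \emph{eigenvalues}, and the $A_j,B_j$ \emph{entries}, with $B_n=0$. The sum of the eigenvalues is $\sum_j(A_j+B_j)$, which we write as $mn\tau$. The \emph{normalised entries} $A_j/\tau,B_j/\tau$ therefore have eigenvalues $mn\lambda_i$, where $\lambda$ is the trace-normalised sample. For $0\le y\le n$ put
\[\rho_y=\sqrt{n-y},\qquad\sigma_\pm(y)=\sqrt m\pm\rho_y,\qquad\xi_j=\frac{A_j-a-j}{\sqrt{a+j}},\qquad\eta_j=2\big(\sqrt{B_j}-\rho_j\big).\]
We construct the entries from a planar Brownian motion $W=(W^A,W^B)$, taking $A_j$ and $B_j$ to be increasing functions of the increments of $W^A$ and $W^B$ over $[j-1,j]$.

\begin{definition}
A \emph{level} is a point $x$ of the Marchenko--Pastur interval $(\sigma_-(0)^2,\sigma_+(0)^2)$. It is \emph{upper}, with sign $+$, if $x\ge m$, and otherwise \emph{lower}, with sign $-$. Define $r\in(0,n]$ and $u\in\R$ by
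\[x=\sigma_\pm(r)^2=m+n+2\sqrt{mn}\tanh(u/2).\]
We identify $x$ with $u$. Let $\ell_\pm=(n\sigma_\pm(0)/\sqrt m)^{1/3}$, except that $\ell_-=1$ at a hard edge. The \emph{depth} of the level is $\kappa=r/\ell_\pm$, and $I_K=\{u:\kappa\ge K\}$. To a level we also attach the half-line $S=\{\lambda:\pm(\lambda-x)>0\}$ and the numbers
\begin{gather*}
\sigma=\sqrt x,\qquad w=\frac r{\sqrt n},\qquad p=\Big(\frac{r\sqrt m}{n\sigma}\Big)^{1/2},\qquad k=rp,\qquad\omega=\Big(\frac{\sigma_\mp(r)}{\sqrt m}\Big)^{1/2},\\
R=\min(n,\lfloor4r\rfloor),\qquad s_x=\frac{\sqrt{mn}}{\pi\cosh^2(u/2)}.
\end{gather*}
\end{definition}

Informally, $S$ contains about $k$ eigenvalues, and their eigenvectors live on the first $r$ sites and have wavelength about $1/p$. The number $\omega$ measures how sensitive they are to the $A_j$. From $\sigma_+(y)\sigma_-(y)=a+y$, $\sqrt m\le\sigma_+(y)\le2\sqrt m$ and $w/2\le|\sigma-\sigma_\pm(0)|\le w$ we get, for $\kappa\ge1$,
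\begin{equation}\label{eq:scales}
\frac r{2n}\le p^2\le2,\quad w\le2\sigma,\quad s_x\asymp\sigma w,\quad\kappa\lesssim k\lesssim\kappa^{3/2},\quad\frac{a\ell_+}m\lesssim\ell_-\le\ell_+\asymp n^{1/3}.
\end{equation}
In particular, the levels of a given sign with $K\le\kappa\le2K$ form a $u$-interval of bounded length. For fixed $\kappa$ we have $e^{|u|}\sim4n^2/(\kappa\ell_\pm^4)$ at a soft edge, and $e^{|u|}\sim16n^2/(2a\kappa+\kappa^2)$ at a hard edge. So, for fixed $K$,
\begin{equation}\label{eq:length}
|I_K|-\log N\text{ converges, to a limit depending only on $K$ (and on $a$, if $a$ is constant).}
\end{equation}
Moreover $|I_K|=\log N+O(\log2K)$ for $1\le K\le\sqrt n$.

\subsection{The Gaussian process and its persistence probabilities}

Let $\lambda(y,\phi)=|\rho_y+\sqrt m\,e^{i\phi}|^2$. Define $h_x=(h_x^A,h_x^B)$ and $h_*$ in $L^2([0,n];\R^2)$ by
\[h_x(y)=\pm\frac1\pi\int_0^\pi\mathbf 1_{\lambda(y,\phi)\in S}\,\big(\sqrt{a+y},\ \rho_y+\sqrt m\cos\phi\big)\,d\phi,\qquad h_*(y)=\frac{(\sqrt{a+y},\ \rho_y)}{\sqrt{mn}}.\]
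Then $h_*$ is a unit vector. Put
\begin{equation}\label{eq:X}
Z=\int_0^nh_*\cdot dW,\qquad X(u)=\frac1{s_x}\Big(\int_0^nh_x\cdot dW-\langle h_x,h_*\rangle Z\Big).
\end{equation}
The noise near the two edges is described by
\[V^\pm(y)=\ell_\pm^{-1/2}\,e_\pm\cdot W(\ell_\pm y),\qquad e_\pm=\Big(\pm\sqrt{(1\mp\sqrt\gamma)/2},\ \sqrt{(1\pm\sqrt\gamma)/2}\Big).\]
These are independent standard Brownian motions, since $e_+\perp e_-$. Let $\mc F_K$ be generated by $W^A$ on $[0,K\ell_-]$ and $W^B$ on $[0,K\ell_+]$. The paths $V^\pm|_{[0,K]}$ are $\mc F_{CK}$-measurable: if $\gamma<1$ then $\ell_-\asymp\ell_+$, and if $\gamma=1$ then $e_-=(-1,0)$ and $e_+=(0,1)$.

\begin{lemma}\label{lem:cov}
\leavevmode
\begin{enumerate}
\item The processes \eqref{eq:X} and \eqref{eq:RL} have the same law.
\item The function $h_x$ vanishes on $[r,n]$, and $|h_x^A|\lesssim\omega s_x/\sqrt r$ and $|h_x^B|\lesssim s_x/\sqrt r$.
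\item If $1\le K\le\sqrt n$ and $u\in I_K$, then $\Var\E[X(u)\mid\mc F_K]\lesssim(K/\kappa)^{1/6}$.
\item For a fixed sign and depth, $X(u)-\int_0^\kappa g_\kappa\,dV^\pm\to0$ in $L^2$. Here $g_\kappa$ is the unit vector in $L^2[0,\kappa]$ proportional to $\sqrt{\kappa-y}$ at a soft edge, and to $\sqrt{(a+y)((a+\kappa)^2-(a+y)^2)}$ at a hard edge.
\end{enumerate}
\end{lemma}

For an interval $J$ and a function $f$, let
\[\|f\|_J=\sum_{i\in\mathbb Z}\sup_{J\cap[i,i+1]}|f|,\qquad\mc E(J,f)=\{X+f\ge0\text{ on }J\}.\]

\begin{lemma}\label{lem:persist}
Let $X$ have the law of \eqref{eq:RL}, let $J$ be a bounded interval, and let $f,g\ge-M$ on $J$. In (1) and (2) the constant $C_M$ depends only on $M$.
\begin{enumerate}
\item $\big|\log\P[\mc E(J,f)]-\log\P[\mc E(J,g)]\big|\le C_M\|f-g\|_J$.
\item Let $\mc F$ be generated by variables that are jointly Gaussian with $X$, and let $v(u)=\Var\E[X(u)\mid\mc F]$. If $\|v^{1/4}\|_J\le M$, then $\|\P[\mc E(J,f)\mid\mc F]\|_{L^2}\le C_M\P[\mc E(J,f)]$. In particular $\P[\mc B\mid\mc E(J,f)]\le C_M\P[\mc B]^{1/2}$ for all $\mc B\in\mc F$.
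\item If $f^\pm$ are continuous and $\|f^\pm\|_{[0,\infty)}<\infty$, then $e^{\vartheta T}\,\P[\mc E([0,T],f^-+f^+(T-\cdot))]$ has a positive finite limit as $T\to\infty$.
\end{enumerate}
\end{lemma}

Now take two independent copies of the whole construction, marked by superscripts. For the rest of this section $X=(X^{(1)}-X^{(2)})/\sqrt2$, which has the same law as $X^{(1)}$, and $\mc F_K$ refers to both copies. Let $\delta=1/100$ and
\[\mc E_K(t)=\mc E(I_K,t\kappa^{-\delta}),\qquad t\in\{-1,0,1\}.\]
Note that $\|\kappa^{-\delta}\|_{I_K}\lesssim K^{-\delta}$. We will repeatedly use the bound
\begin{equation}\label{eq:key}
\P^*[\mc B\cap\mc E_K(1)]\le(2K')^C\,\P[\mc B]^{1/2}\qquad\text{for }K'\ge K\ge1\text{ and }\mc B\in\mc F_{K'}.
\end{equation}
For $K'\le\sqrt n$ this follows from $\mc E_K(1)\subseteq\mc E_{K'}(1)$, Lemma~\ref{lem:cov}(3), Lemma~\ref{lem:persist} and the estimate for $|I_{K'}|$. For $K'>\sqrt n$ it holds because $N\lesssim n^{8/3}$.

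\subsection{Approximating the spectrum}

For a level $x$ let $D(x)=\sum_i(\pm(mn\lambda_i-x))_+$. Since the traces agree, $D^{(1)}(x)-D^{(2)}(x)$ does not depend on the sign, and it makes sense for all real $x$. By the Hardy--Littlewood--P\'olya criterion (see \cite{MOA}), the event in Theorem~\ref{thm:main} is
\[\mc M=\{D^{(1)}(x)\ge D^{(2)}(x)\text{ for all }x\in\R\}.\]
Put $\Delta(u)=\sqrt{\alpha/2}\,(D^{(1)}(x)-D^{(2)}(x))/s_x$.

\begin{definition}
Let $\eps=1/200$. A collection of positive entries is \emph{regular} at a level if
\begin{equation}\label{eq:regular}
\omega\Big|\sum_{j\in J}\xi_j\Big|\le k^\eps p^{-1/2}\quad\text{and}\quad\Big|\sum_{j\in J}\eta_j\Big|\le k^\eps p^{-1/2}
\end{equation}
for every set $J\subseteq[1,R]$ of at most $\lceil1/p\rceil$ consecutive integers. Let $\mc G_K$ be the event that, at every level in $I_K$, the normalised entries of both samples are regular and $|\Delta(u)-X(u)|\le\kappa^{-\delta}$.
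\end{definition}

From now on $K$ is a power of two. The events $\mc G_K$ increase with $K$, and $\mc G_K$ is certain once $I_K$ is empty.

\begin{lemma}\label{lem:bulk}
$\P^*[(\mc G_{2K}\setminus\mc G_K)\cap\mc E_{2K}(1)]\le Ce^{-K^c}$.
\end{lemma}

Near the edges we use a non-Gaussian approximation. We \emph{rescale} a point $z$ of the spectral axis to $\pm(\sigma_\pm(0)^2-z)\sqrt n/(\ell_\pm\sigma_\pm(0))$ at a soft edge, and to $nz$ at a hard edge. The rescaled level of depth $\kappa$ converges to $t_\kappa=\kappa$ and $t_\kappa=(a+\kappa)^2/4$, respectively. To \emph{move a rescaled point outwards by $y$} means to subtract $y$ at a soft edge, and to multiply by $e^{-y}$ at a hard edge. Distances between rescaled points are measured by $|y|$.

\begin{definition}
For an even integer $L$, the \emph{model points} $\Lambda_1<\Lambda_2<\cdots$ on $[0,L]$ are defined as follows. At a soft edge they are the Dirichlet eigenvalues on $[0,L]$ of the stochastic Airy operator~\cite{RRV}
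\[-\frac{d^2}{dy^2}+y-\frac2{\sqrt\beta}\,\frac{dV^\pm}{dy}.\]
At a hard edge they are the $L/2$ positive roots $t$ of $\det(\operatorname{diag}(A_1,\dots,A_L)-\sqrt t\,\mathsf T_0)$, where $\mathsf T_0$ is the adjacency matrix of a path.
\end{definition}

In both cases the model points are functions of $V^\pm|_{[0,L]}$, and these functions do not depend on $n$. By the min-max principle, the points move outwards if we increase $L$ or add a nonnegative drift to $V^\pm$.

\begin{lemma}\label{lem:edge}
Fix a sufficiently large $K$, and consider the model points on $[0,16K]$. There is an event $\mc B_K$, with $\P^*[\mc B_K\cap\mc E_K(1)]\to0$ as $n\to\infty$, such that the following holds on $\mc G_K\setminus\mc B_K$ for each sample and each edge. If either $\Lambda_i$ or the $i$-th smallest of the rescaled points $mn\lambda_j$ is at most $t_{3K}$, then the distance between the two is at most $e^{-cK}$.
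\end{lemma}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $o_K(1)$ for a quantity whose absolute value has a $\limsup$ in $n$ that tends to zero as $K\to\infty$.

\emph{Step 1: replacing the bulk by the Gaussian process.} Let $\mc M_K$ be the event that $D^{(1)}(x)\ge D^{(2)}(x)$ for all real $x$ other than the levels in $I_K$. Let $\mc U=\mc M\cup(\mc M_K\cap\mc E_K(0))$. On $\mc U$, every level has $\Delta(u)\ge0$ or $X(u)\ge0$. So $\mc U\cap\mc G_{K'}\subseteq\mc E_{K'}(1)$ for every $K'$. Summing Lemma~\ref{lem:bulk} over powers of two gives
\begin{equation}\label{eq:good}
\P^*[\mc U\setminus\mc G_{K_0}]+\P^*[\mc E_{K_0}(1)\setminus\mc G_{K_0}]\le Ce^{-K_0^c}.
\end{equation}
Let $K_0\le K$. On $\mc G_{K_0}\cap\mc E_K(-1)$, both $\mc M$ and $\mc M_K\cap\mc E_K(0)$ coincide with $\mc M_K$. Hence on $\mc G_{K_0}$ their symmetric difference lies in $\mc E_{K_0}(1)\setminus\mc E_K(-1)$. By Lemma~\ref{lem:persist}(1) and \eqref{eq:key}, this event has $\P^*$-measure at most $(2K_0)^CK^{-\delta}$. Letting $K_0$ grow slowly with $K$, we obtain
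\begin{equation}\label{eq:step1}
\P^*[\mc M\,\triangle\,(\mc M_K\cap\mc E_K(0))]=o_K(1).
\end{equation}

\emph{Step 2: replacing the edges by the model points.} Take the model points on $[0,16K]$, and move those of the first sample outwards by $y$. Let $\mc A_K(y)$ be the event that the resulting points satisfy, at both edges,
\begin{equation}\label{eq:A}
\sum_i(t-\Lambda_i^{(1)})_+\ge\sum_i(t-\Lambda_i^{(2)})_+\qquad\text{for all }t\le t_{2K}.
\end{equation}
Let $y_K=2e^{-cK}$, with $c$ from Lemma~\ref{lem:edge}. On $\mc G_K\setminus\mc B_K$, the event $\mc M$ implies $\mc A_K(y_K)$, and $\mc A_K(-y_K)$ implies $\mc M_K$. So \eqref{eq:good} and \eqref{eq:step1} give
\[\P^*[\mc A_K(-y_K)\cap\mc E_K(0)]-o_K(1)\le\P^*[\mc M]\le\P^*[\mc A_K(y_K)\cap\mc E_K(0)]+o_K(1).\]

The model points contain an independent common outward displacement whose density is $O(K)$. At a soft edge it is $2\beta^{-1/2}V^\pm(16K)/(16K)$, which is independent of the Brownian bridge. At a hard edge it is $-2\log\sum_{j\le16K}A_j$, which is independent of the ratios of these $A_j$. Since \eqref{eq:A} is monotone in the displacement of the first sample, $\P[\mc A_K(y_K)\setminus\mc A_K(-y_K)]\lesssim Ky_K$. By \eqref{eq:key},
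\begin{equation}\label{eq:step2}
\P^*[\mc M]=\P^*[\mc A_K(y)\cap\mc E_K(0)]+o_K(1)\qquad\text{for }y\in\{0,y_K\}.
\end{equation}

\emph{Step 3: existence of the limit.} Fix $K$. Let $V$ consist of the four Brownian motions on $[0,16K]$, one for each sample and edge. Put $\varphi_n=N^\vartheta\P[\mc E_K(0)\mid V]$. These are functions on a fixed Wiener space, and they are bounded in $L^2$ by Lemmas~\ref{lem:cov}(3) and~\ref{lem:persist}. For a deterministic $v\in L^2([0,16K];\R^4)$, the Cameron--Martin formula gives
\[\E\big[\varphi_ne^{\int v\cdot dV-\|v\|^2/2}\big]=\P^*[\mc E(I_K,f_n)],\qquad f_n(u)=\Cov\Big(X(u),\int v\cdot dV\Big).\]
Write $I_K=[u_-,u_+]$. The $f_n$ are equicontinuous, and $f_n=O_{K,v}(\kappa^{-1/12})$ by Lemma~\ref{lem:cov}(3). By Lemma~\ref{lem:cov}(4) and the formulas preceding \eqref{eq:length}, the functions $f_n(u_\pm\mp\cdot)$ converge locally uniformly to continuous, exponentially decaying functions $f^\pm$. Hence
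\[\|f_n-f^-(\cdot-u_-)-f^+(u_+-\cdot)\|_{I_K}\to0.\]
By Lemma~\ref{lem:persist}(1),(3) and \eqref{eq:length}, $\P^*[\mc E(I_K,f_n)]$ converges. The exponentials above span a dense subspace of $L^2$, so $\varphi_n$ converges weakly. As $\mc A_K(0)$ is a fixed subset of the Wiener space, $\P^*[\mc A_K(0)\cap\mc E_K(0)]$ has a finite limit $q_K$.

None of $f^\pm$, $\mc A_K(0)$ and the limit in \eqref{eq:length} depends on the sequence $(n,m)$, except through $a$ when $a$ is constant. The same is therefore true of $q_K$. By \eqref{eq:step2}, $\P^*[\mc M]$ converges to the finite number $\lim_Kq_K$.

\emph{Step 4: positivity.} By Lemma~\ref{lem:persist}, $\P^*[\mc E_1(-1)]\ge c_0$ for some $c_0>0$. Using \eqref{eq:good}, fix a large $K_0$ such that $\mc W=\mc E_1(-1)\cap\mc G_{K_0}$ has $\P^*[\mc W]\ge c_0/2$. Let $K$ be much larger. We will remove from $\mc W$ a few events of total $\P^*$-measure at most $c_0/4$.

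First remove $\mc B_{K_0}\cup\mc B_K$. We have $\Delta\ge0$ on $I_{K_0}$, so by Lemma~\ref{lem:edge} the inequalities defining $\mc A_K(y_K)$ hold for $t_{2K_0}\le t\le t_{2K}$. By the same lemma, each model point on $[0,16K]$ that lies below $t_{2K_0}$ is within distance $1$ of the corresponding model point on $[0,16K_0]$.

By \eqref{eq:key} we can now choose an integer $J$ and numbers $t_0^\pm$, then $M$, then $M'$, all independent of $K$ and $n$, so that after further removals the following hold at each edge. (At a hard edge we take $t_0^->0$.)
\begin{itemize}
\item The second sample has at most $J$ model points on $[0,16K]$ below $t_{2K_0}$, and none below $t_0^\pm$.
\item After a drift $M$ is added to $V^{\pm,(1)}$ on $[0,2J]$, the first sample has at least $J$ model points on $[0,2J]$ below $t_0^\pm$. The same is then true on $[0,16K]$.
\item $|V^{\pm,(1)}(2J)|\le M'$.
\end{itemize}

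Translate $W^{(1)}$ so as to add these two drifts. Afterwards the inequalities defining $\mc A_K(y_K)$ hold for $t\le t_{2K_0}$ by the first two items, and for larger $t$ by monotonicity. By Lemma~\ref{lem:cov}(3) the translation changes $X(u)$ by $O_{J,M}(\kappa^{-1/12})$, which is less than $\kappa^{-\delta}$ on $I_K$ when $K$ is large. So the translate of what remains of $\mc W$ lies in $\mc A_K(y_K)\cap\mc E_K(0)$. By the third item and the Cameron--Martin formula, its $\P^*$-measure is at least a positive constant independent of $K$. Now \eqref{eq:step2} shows that $\lim_n\P^*[\mc M]>0$.
\end{proof}

\section{Gaussian persistence}\label{sec:gauss}

In this section we prove Lemma~\ref{lem:persist}. The process \eqref{eq:RL} is a moving average of white noise with kernel $\sqrt2\,e^{-u/2}(1-e^{-u})^{1/2}\mathbf 1_{u>0}$. The Fourier transform of this kernel is a Beta integral, and the spectral density of $X$ is a constant multiple of
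\[\mathsf S(t)=\frac{\tanh\pi t}{t(1+t^2)}.\]
It follows that $\E(X(u)-X(u'))^2\lesssim|u-u'|$, and that the Cameron--Martin norm is bounded by a multiple of the Sobolev $H^2$ norm. The moving average representation also gives
\begin{equation}\label{eq:past}
\Var\E[X(u)\mid X(u'),\ u'\le0]\lesssim e^{-u}\qquad(u\ge0).
\end{equation}
The mirror image of \eqref{eq:past} holds too, since $X$ is reversible.

For $f:\R\to(-\infty,\infty]$ let $\Psi(f)=\log\P[X+f\ge0\text{ on }\R]$. Let $|g|_i$ be the $C^2$ norm of $g$ on $[i-1,i+1]$.

\begin{lemma}\label{lem:mixing}
For every $f$ and all $g,h\in C^2(\R)$ for which the four terms are finite,
\[|\Psi(f+g+h)-\Psi(f+g)-\Psi(f+h)+\Psi(f)|\le C\sum_{i,j\in\mathbb Z}e^{-c|i-j|}|g|_i|h|_j .\]
\end{lemma}

\begin{proof}
Take distinct points $u_1,\dots,u_d$ where $f$ is finite, and a smooth convex function $U\ge0$, with bounded $U''$, that vanishes exactly on $[0,\infty)$. It suffices to prove the bound, with absolute constants, for
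\[\Psi(f)=\log\E\exp\Big(-\sum_lU(X(u_l)+f(u_l))\Big).\]
Indeed, we can then multiply $U$ by a constant tending to infinity, and let the points exhaust a countable set that determines the four events.

Regard functions as vectors in $\R^d$. Let $\Sigma$ be the covariance matrix of $(X(u_l))_l$, and let $Q=\Sigma^{-1}$. Let $\nu$ be the probability measure with density proportional to $\exp(-\frac12(y-f)^TQ(y-f)-\sum_lU(y_l))$. The Helffer--Sj\"ostrand formula~\cite{HS} says that the covariance of two linear functionals $b\cdot y$ and $b'\cdot y$ under $\nu$ is $\langle b,\mc H^{-1}b'\rangle_{L^2(\nu;\R^d)}$, where
\[\mc H=\nabla^*\nabla+Q+\operatorname{diag}(U''(y_l)).\]
Here the nonnegative operator $\nabla^*\nabla$ on $L^2(\nu)$ acts on each component. So the Hessian of $\Psi$ is
\[\Psi''(f)[g,h]=\langle g,(Q\mc H^{-1}Q-Q)h\rangle .\]

Let $\mathsf D=\operatorname{diag}(e^{\pm cu_l})$. For small $c$ we have $|\mathsf S(t\pm ic)-\mathsf S(t)|\le\mathsf S(t)/2$ for all real $t$. By Fourier inversion and Cauchy--Schwarz, $\mathsf D\Sigma\mathsf D^{-1}=\Sigma^{1/2}(I+E)\Sigma^{1/2}$ with $\|E\|\le1/2$. Hence $\mathsf DQ\mathsf D^{-1}=Q^{1/2}(I+E)^{-1}Q^{1/2}$, and the symmetric part of this matrix is at least $\frac29Q$. The other two terms of $\mc H$ are nonnegative and commute with $\mathsf D$. So $\|Q^{1/2}\mathsf D\mc H^{-1}\mathsf D^{-1}Q^{1/2}\|\le9/2$. Conjugating by $\mathsf D$ in the formula for the Hessian now gives
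\[|\Psi''(f)[g,h]|\le C\,|Q^{1/2}\mathsf D^{-1}g|\,|Q^{1/2}\mathsf Dh|\le C\|e^{\mp cu}g\|_{H^2}\|e^{\pm cu}h\|_{H^2}.\]
Split $g$ and $h$ by a partition of unity, choose the better sign for each pair of pieces, and integrate the Hessian over $\{f+sg+s'h:0\le s,s'\le1\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
(1) Extend $f$ and $g$ by $+\infty$ outside $J$. Let $\chi_i\ge\mathbf 1_{[i,i+1]}$ be the translates of a smooth compactly supported function. Let $F_i(u)=M+C\sqrt{1+(u-i)^2}$, with $C$ so large that $\Psi(f+F_i)\ge-\log2$. For $t\ge0$ the laws of $X$ and $X+t\chi_i$ are at total variation distance $O(t)$, so $\Psi(f+F_i+t\chi_i)-\Psi(f+F_i)=O(t)$. Lemma~\ref{lem:mixing} then gives $\Psi(f+t\chi_i)-\Psi(f)\le C_Mt$. Now $g\le f+\sum_it_i\chi_i$ with $\sum_it_i=\|f-g\|_J$. Add these terms one at a time, and then exchange $f$ and $g$.

(2) Let $Y=\E[X\mid\mc F]$ and $v_i=\sup_{J\cap[i,i+1]}v$. The increments of $Y$ have variance no larger than those of $X$. By the inequalities of Dudley and Borell, for $t\ge C$,
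\[\P\Big[\sup_{J\cap[i,i+1]}|Y|>tv_i^{1/4}\Big]\le2\exp(-ct^2v_i^{-1/2}).\]
So $\|Y\|_J$ has sub-Gaussian norm $O_M(1)$, and there is a deterministic $g_0$ with $\|g_0\|_J=O_M(1)$ and $\P[|Y|\le g_0\text{ on }J]\ge1/2$. Let $Y'$ be a copy of $Y$, independent of everything else. Then $X-Y+Y'$ is a copy of $X$, independent of $\mc F$. By (1),
\[\tfrac12\P[\mc E(J,f)\mid\mc F]\le\P\big[X-Y+Y'+f+|Y|+g_0\ge0\text{ on }J\,\big|\,\mc F\big]\le e^{C_M(\|Y\|_J+\|g_0\|_J)}\,\P[\mc E(J,f)].\]
Take $L^2$ norms. The last assertion follows from Cauchy--Schwarz.

(3) By (1) we may assume that $f^\pm$ are smooth and compactly supported on $\R$. Call the event $\mc E_T$. Let $F$ be smooth, zero on $[0,\infty)$, positive elsewhere, and equal to $|u|$ for $u\le-1$. For $b\ge1$ put $F^\pm=f^\pm+bF$ and $\pi_b(T)=\Psi(F^-+F^+(T-\cdot))$. This is finite by the Cameron--Martin theorem.

Apply Lemma~\ref{lem:mixing} with $g=F^-(\cdot+s)-F^-$ and $h=F^+(T+s'-\cdot)-F^+(T-\cdot)$. By stationarity,
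\[\pi_b(T+s+s')-\pi_b(T+s)-\pi_b(T+s')+\pi_b(T)=O_b(e^{-cT})\qquad(0\le s,s'\le1).\]
So $\pi_b(T+s)-\pi_b(T)$ converges exponentially fast, uniformly in $s\in[0,1]$. The limit is additive and measurable in $s$, so it equals $-\vartheta_bs$ for some $\vartheta_b$. Consequently $\pi_b(T)+\vartheta_bT$ converges.

It remains to show that $e^{\pi_b(T)}/\P[\mc E_T]\to1$ as $b\to\infty$, uniformly for large $T$. Together with (1), this forces $\vartheta_b=\vartheta$ for large $b$ and proves the claim. The ratio is at most $1$. By (1), given $\mc E_T$, the process clears the barrier by at least $t$ at both endpoints with probability $1-O(t)$. In that case the event defining $\pi_b(T)$ holds, unless
\[X(u)+F^-(u)<X(0)+f^-(0)-t\quad\text{for some }u\le0,\]
or the mirror image of this event occurs at $T$. For fixed $t$ these two events have probability tending to zero as $b\to\infty$. By (2) and \eqref{eq:past}, so do their conditional probabilities given $\mc E_T$, uniformly in $T$. Finally let $t\to0$.
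\end{proof}

\section{Spectral estimates}\label{sec:spectral}

In this section we prove Lemmas~\ref{lem:bulk} and~\ref{lem:edge}. The first three subsections are deterministic. They concern arbitrary positive entries and a level for which $k$ exceeds a large constant.

\subsection{Quadratic forms}

Put
\[H(\zeta)=n^{-1/2}\big(\pm(\zeta-\mathsf A/\zeta)-\mathsf T\big),\qquad b_j=\sqrt{B_j/n}.\]
A diagonal sign matrix conjugates $\mathsf T$ to $-\mathsf T$, so $H(\zeta)$ is singular exactly when $\zeta^2$ is an eigenvalue of the pencil. For $\zeta>0$, the diagonal entries of $H(\zeta)$ strictly increase as $\zeta$ moves outwards (upwards for the sign $+$, downwards for $-$), and eventually $H(\zeta)$ is positive definite. So the number of negative eigenvalues of $H(\zeta)$ is the number of eigenvalues $\lambda$ of the pencil with $\pm(\lambda-\zeta^2)>0$. The same holds for the \emph{truncated} pencil, formed by the first $R$ rows and columns. In particular, truncation moves the $i$-th outermost eigenvalue inwards.

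Extend vectors by zero, and let $\|\psi\|_p^2=\sum_j|\psi_{j+1}-\psi_j|^2+p^2\|\psi\|^2$. Then $|\psi_j|\lesssim p^{-1/2}\|\psi\|_p$. For real $\chi$ we have the localisation identity
\begin{equation}\label{eq:IMS}
\Re\langle\chi\psi,H\chi\psi\rangle=\Re\langle\chi^2\psi,H\psi\rangle+\sum_jb_j(\chi_{j+1}-\chi_j)^2\,\Re(\bar\psi_j\psi_{j+1}).
\end{equation}
Let $\bar H$ be the matrix $H$ with $\xi=\eta=0$. Its quadratic form is $\sum_{j\ge0}n^{-1/2}\rho_j|\psi_{j+1}-\psi_j|^2+\sum_jq_j|\psi_j|^2$, where
\begin{equation}\label{eq:q}
q_j=\pm\frac{\zeta-\sigma_\pm(j)}{\sqrt n}\Big(1+\frac{\sigma_\mp(j)}\zeta\Big)-\frac{\rho_{j-1}-\rho_j}{\sqrt n}.
\end{equation}
Either $R\le n/2$, in which case $\rho_j\asymp\sqrt n$ for $j\le R$, or else $r\asymp n$ and $p\asymp1$. In both cases the last term of \eqref{eq:q} is $O(p^2r^{-1/2})$ for $j\le R$. In both cases, too, inserting the weights $n^{-1/2}\rho_j$ in the gradient term of $\|\cdot\|_p$ gives an equivalent norm on $[1,R]$.

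\begin{lemma}\label{lem:forms}
Suppose the entries are regular at $x$, and that $|\zeta|\asymp\sigma$ and $|\zeta-\sigma|\lesssim w$. Then, for $\phi,\psi$ supported in $[1,R]$:
\begin{enumerate}
\item $|\phi^T(H(\zeta)-\bar H(\zeta))\psi|\lesssim k^{\eps-1/2}\|\phi\|_p\|\psi\|_p$;
\item $\Re\langle\psi,H(\zeta)\psi\rangle\ge c\|\psi\|_p^2-Cp^2\|\psi\|^2$;
\item if $x$ is upper or $w\le\sigma/4$, then $\langle\psi,H(\sigma\pm2w)\psi\rangle\ge c\|\psi\|_p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The diagonal and off-diagonal entries of $H-\bar H$ are $\mp\xi_j\sqrt{a+j}/(\zeta\sqrt n)$ and $-\eta_j/(2\sqrt n)$. We have $\sqrt{a+R}/(\sigma\sqrt n)\lesssim\omega p/\sqrt r$ and $n^{-1/2}\lesssim p/\sqrt r$. By \eqref{eq:regular} and the monotonicity of $\sqrt{a+j}$, the partial sums of these entries within a block of $\lceil1/p\rceil$ sites are $O(pk^{\eps-1/2})$. On such a block, the supremum and total variation of $\phi_j\psi_j$, $\phi_j\psi_{j+1}$ and $\phi_{j+1}\psi_j$ are at most $C/p$ times the product of the local parts of $\|\phi\|_p$ and $\|\psi\|_p$. Summation by parts on each block proves (1).

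Since $p^2=w\sqrt m/(\sigma\sqrt n)$, formula \eqref{eq:q} gives $|q_j|\lesssim p^2$ for $j\le R$. In the setting of (3) we have $\pm(\zeta-\sigma_\pm(j))\ge w$, and so $q_j\gtrsim p^2$. Now (2) and (3) follow from (1).
\end{proof}

Regularity also gives $\omega|\xi_j|,|\eta_j|\le k^{\eps-1/2}\sqrt r$ for $j\le R$. Hence $b_j\lesssim1$. At a lower level $\omega\ge1$, and so $A_j\asymp a+j$ for $rk^{-1/2}\le j\le R$.

\subsection{Truncation}

\begin{lemma}\label{lem:trunc}
Suppose the entries are regular at $x$ and at all deeper levels of the same sign. Then $S$ contains $O(k)$ eigenvalues, all within $O(\sigma w)$ of $x$. If the $i$-th outermost eigenvalue $\lambda$ lies in $S$, then the $i$-th outermost eigenvalue of the truncated pencil is $\lambda(1+O(e^{-ck}w/\sigma))$.
\end{lemma}

\begin{proof}
We start with the last statement, for which we may assume $R<n$. Let $\zeta>0$ with $\pm(\zeta-\sigma)\ge0$. We claim that
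\begin{equation}\label{eq:forbidden}
\langle\psi,H(\zeta)\psi\rangle\ge cp^2\|\psi\|^2\qquad\text{if $\psi$ is supported in }(2r,n].
\end{equation}
On each range $(2r',4r']$, where $r'=2^ir<n/2$, replace $\zeta$ by $\sigma_\pm(r')$ in the diagonal entries. This only lowers the form. If $p'$ is the parameter of the level $\sigma_\pm(r')^2$, then \eqref{eq:q} gives $q_j\ge p'^2/3$ on this range. The blockwise estimate in the proof of Lemma~\ref{lem:forms}(1) shows that the noise contributes a small multiple of the local part of $\|\psi\|_{p'}^2$. Since $p'\gtrsim p$ and neighbouring values of $p'$ are comparable, summing over the ranges proves \eqref{eq:forbidden}.

Take a real subspace on which $H(\zeta)$ is negative definite. Replace the coordinates in $(2r,n]$ of each vector by those that minimise the form. By \eqref{eq:forbidden} this map is well defined, linear and injective. We obtain a negative subspace of the same dimension whose elements satisfy $H(\zeta)\psi=0$ on $(2r,n]$.

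For such $\psi$ let $M(y)=\sum_{j>y}\psi_j^2$. Apply \eqref{eq:IMS} and \eqref{eq:forbidden} with $\chi$ rising from $0$ to $1$ over $C/p$ sites. This shows that beyond $2r$ the function $M$ halves every $O(1/p)$ sites, so $M(3r)\le e^{-ck}M(2r)$. Now let $\chi$ equal $1$ up to $3r+1$, vanish beyond $R$, and have slope $O(1/r)$. Then $\langle\chi^2\psi,H(\zeta)\psi\rangle=\langle\psi,H(\zeta)\psi\rangle<0$ for $\psi\ne0$, so \eqref{eq:IMS} gives
\[\langle\chi\psi,H(\zeta)\chi\psi\rangle<Ck^{-2}p^2e^{-ck}M(2r).\]
Passing from $\zeta$ to $\zeta'=\zeta(1\mp e^{-ck}w/\sigma)$ lowers all diagonal entries, and lowers those in $(2r,3r]$ by $\gtrsim p^2e^{-ck}$. So $\langle\chi\psi,H(\zeta')\chi\psi\rangle<0$. The truncation of $H(\zeta')$ therefore has at least as many negative eigenvalues as $H(\zeta)$, which proves the last statement.

By Lemma~\ref{lem:forms}(2), for $\zeta'=\sigma+O(e^{-ck}w)$ the truncation of $H(\zeta')$ has at most as many negative eigenvalues as the discrete Laplacian on $[1,R]$ has eigenvalues below $Cp^2$. This number is $O(k)$. The bound on the distance from $x$ follows from Lemma~\ref{lem:forms}(3), and it is trivial for a lower level with $w>\sigma/4$.
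\end{proof}

\subsection{Linearisation}

Let $D^R(\xi,\eta)$ be the sum of $(\pm(\lambda-x))_+$ over the eigenvalues $\lambda$ of the truncated pencil. Regard its gradients in $\xi$ and $\eta$ as step functions on $[0,R]$, with the $j$-th coordinate as the value on $(j-1,j]$.

\begin{lemma}\label{lem:linear}
If the entries are regular at $x$, and $x$ is not an eigenvalue of the truncated pencil, then
\[\|\nabla_\xi D^R-h_x^A\|_{L^2}\lesssim\omega s_xk^{-1/48},\qquad\|\nabla_\eta D^R-h_x^B\|_{L^2}\lesssim s_xk^{-1/48}.\]
\end{lemma}

\begin{proof}
In this proof $H$ is truncated, $G=H^{-1}$, $z=\zeta^2$, $\theta=k^{-1/12}$ and $U=w/(p\sqrt n)$.

\emph{Step 1: spectral measures.} The eigenvalues are simple. Let $\nu_j^A$ and $\nu_j^B$ give each eigenvalue $\lambda$ the masses $\partial\lambda/\partial A_j$ and $\partial\lambda/\partial\eta_j$. The gradients then have coordinates $\pm\sqrt{a+j}\,\nu_j^A(S)$ and $\pm\nu_j^B(S)$. Differentiating $\log\det H$ gives
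\begin{equation}\label{eq:stieltjes}
\int\frac{d\nu_j^A(\lambda)}{z-\lambda}=\pm\frac{G_{jj}}{\zeta\sqrt n},\qquad\int\frac{d\nu_j^B(\lambda)}{z-\lambda}=\frac{G_{j,j+1}}{\sqrt n}.
\end{equation}
The residues of $\pm G$ are positive semidefinite, so $\nu_j^A\ge0$ and $|\nu_j^B|\le\sqrt\lambda\,(\nu_j^A+\nu_{j+1}^A)$.

For $y\in(j-1,j]$ let $H^0$ be the operator on $\ell^2(\mathbb Z)$ with the constant entries $A=a+y$ and $B=\rho_y^2$, and let $G^0$ be its inverse. Fourier inversion gives $\pm G^0_{jj}/(\zeta\sqrt n)=((z-\sigma_-(y)^2)(z-\sigma_+(y)^2))^{-1/2}$, and $G^0_{j,j+1}$ is determined by $(H^0G^0)_{jj}=1$. It follows that \eqref{eq:stieltjes} holds for $G^0$ with the following measures: $\bar\nu_y^A$ is the law of $\lambda(y,\phi)$ for uniform $\phi$, and $d\bar\nu_y^B=(\rho_y+\sqrt m\cos\phi)\,d\bar\nu_y^A$. Thus $|\bar\nu_y^B|\le\sqrt\lambda\,\bar\nu_y^A$ and $h_x(y)=\pm(\sqrt{a+y}\,\bar\nu_y^A(S),\bar\nu_y^B(S))$.

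\emph{Step 2: a bound for all sites.} We show that
\begin{equation}\label{eq:apriori}
\nu_j^A(S)\lesssim k^{3\eps}U\qquad(1\le j\le R).
\end{equation}
We also choose a real $x_0$ such that, for all the measures in Step 1, the part in $S$ lies between $x$ and $x_0$.

If Lemma~\ref{lem:forms}(3) applies, take $x_0=(\sigma\pm2w)^2$. At $z=x_0$ we have $G_{jj}\lesssim1/p$. So $\int|x_0-\lambda|^{-1}d\nu_j^A\lesssim1/(p\sigma\sqrt n)$, which gives \eqref{eq:apriori}.

Otherwise $x$ is lower and $w\asymp\sigma$. Then $p\asymp1$, $a\lesssim r\asymp k$ and $|\xi_j|,|\eta_j|\lesssim k^\eps$. Take $x_0=-x$, and put $d_j=(x+A_j)/(\sigma\sqrt n)\lesssim1$. At $\zeta=i\sigma$, all terms in the continued fraction for $|G_{jj}|$ are positive. Hence $|G_{jj}|\le g_j$, where $g_{R+1}=0$ and $1/g_j=d_j+b_j^2g_{j+1}$. By \eqref{eq:stieltjes}, $\nu_j^A(S)\lesssim Ug_j$.

For $j\ge r/2$ we have $g_j\le1/d_j\lesssim1$. For $j<r/2$ we have $b_j\asymp1$, $|b_{j+1}^2-b_j^2|\lesssim k^\eps n^{-1/2}$, and
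\[\frac1{g_j}=d_j+\frac{b_j^2}{d_{j+1}+b_{j+1}^2g_{j+2}}.\]
If also $j\ge k^{3\eps}$, then $A_j\asymp a+j$, so $d_{j+1}\asymp d_j\ge2\sqrt{A_j/n}\ge n^{-1/2}$. Let $M=C'k^\eps$ with $C'$ large. Then $g_{j+2}\le M$ implies
\[1/g_j\ge d_j+M^{-1}\big(1-Ck^\eps n^{-1/2}-Cd_j/M\big)\ge1/M.\]
So $g_j\le M$ for all $j\ge k^{3\eps}$. For the remaining sites, $g_j\le(1+Ck^\eps n^{-1/2})g_{j+2}+C$ gives $g_j\lesssim k^{3\eps}$. This proves \eqref{eq:apriori}.

\emph{Step 3: comparing resolvents.} Let $\mc C$ be the rectangle with vertical sides through $x$ and $x_0$ and horizontal sides at heights $\pm\sigma w$. Take $z\in\mc C$ with $\Im z\ge\theta\sigma w$, and $\zeta=\sqrt z$. Then $|\zeta|\asymp\sigma$, $|\zeta-\sigma|\lesssim w$ and $\Im\zeta\gtrsim\theta w$. We claim that
\begin{equation}\label{eq:local}
|G_{jl}-G^0_{jl}|\lesssim\theta/p\qquad\text{for }\theta r\le j\le R-\theta r+1,\quad l\in\{j,j+1\}.
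\end{equation}

Let $L=r/\sqrt k=\sqrt k/p$, and call $\{i:|i-j|\le5L\}$ the window. All the numbers $\pm\Im H_{ii}=n^{-1/2}\Im\zeta\,(1+A_i/|\zeta|^2)$ are positive. On the window they are $\gtrsim\theta^2p^2$, and the same bound holds for $H^0$ everywhere.

Let $v=Ge_j$. Taking the imaginary part of $\langle v,Hv\rangle=\bar v_j$ shows that the sum of $p^2|v_i|^2$ over the window is $O(\theta^{-2}|v_j|)$. Let $\chi$ and $\tilde\chi$ have slope $O(1/L)$, equal $1$ within distance $L$ and $3L$ of $j$, and vanish beyond distance $2L$ and $4L$, respectively. By \eqref{eq:IMS} and Lemma~\ref{lem:forms}(2),
\[\|\tilde\chi v\|_p^2\lesssim\theta^{-2}|v_j|\lesssim\theta^{-2}p^{-1/2}\|\tilde\chi v\|_p.\]
So $\|\tilde\chi v\|_p\lesssim\theta^{-2}p^{-1/2}$. The same argument without a cutoff gives $\|v^0\|_p\lesssim\theta^{-2}p^{-1/2}$ for $v^0=G^0e_l$. Since the matrices are symmetric,
\[G_{jl}-G^0_{jl}=v^T[\chi,H^0]v^0+v^T(H^0-\bar H)\chi v^0+v^T(\bar H-H)\chi v^0.\]

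We bound each term by a multiple of $\|\tilde\chi v\|_p\|v^0\|_p$. The first is at most $\sum_i|\chi_{i+1}-\chi_i||v_iv^0_{i+1}-v_{i+1}v^0_i|$ in absolute value, so its multiple is $O(1/(Lp))=O(k^{-1/2})$. For the second, note that $\rho_y^2\gtrsim\theta n$. On the window the entries of $H^0-\bar H$ are therefore $O(L/(\sigma\sqrt n)+L/(n\sqrt\theta))=O(p^2\theta^{-1/2}k^{-1/2})$, and the multiple is $O(\theta^{-1/2}k^{-1/2})$. For the third it is $O(k^{\eps-1/2})$, by Lemma~\ref{lem:forms}(1). Since $k^{-1/2}=\theta^6$, all three are $O(\theta^5)$, and \eqref{eq:local} follows.

\emph{Step 4: contour integration.} We use the device of Pleijel~\cite{Ple}. The indicator that $\lambda$ lies between $x$ and $x_0$ is $\frac1{2\pi i}\oint_{\mc C}\frac{dz}{z-\lambda}$. For $t\in\{x,x_0\}$ put $z_t=t+i\theta\sigma w$. Up to sign, the segment from $\bar z_t$ to $z_t$ contributes
\[\frac1\pi\arctan\frac{\Im z_t}{t-\lambda}=\frac{\Im z_t}\pi\,\Re\frac1{z_t-\lambda}+O\Big(\frac{(\Im z_t)^3}{|z_t-\lambda|^3}\Big).\]
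Integrate against $\nu_j^A-\bar\nu_y^A$, where $\theta r\le j\le R-\theta r$. By \eqref{eq:stieltjes} and \eqref{eq:local}, everything except the $O(\cdot)$ term contributes $O(\theta U)$. For that term, the arcsine law $\bar\nu_y^A$ satisfies
\[\int\frac{(\Im z_t)^2}{|z_t-\lambda|^2}\,d\bar\nu_y^A\lesssim\Big(\frac{\theta\sigma w}{\rho_y\sqrt m}\Big)^{1/2}\lesssim\theta^{1/4}U.\]
The left side is $\Im z_t$ times the absolute value of the imaginary part of a Stieltjes transform. So by \eqref{eq:local} the same bound holds for $\nu_j^A$ and $\nu_{j+1}^A$. The measures $\nu_j^B,\bar\nu_y^B$ are treated in the same way, using Step 1 and $\sqrt\lambda\,\Im z_t/|z_t-\lambda|\lesssim\sigma$. We obtain
\[|\nu_j^A(S)-\bar\nu_y^A(S)|\lesssim\theta^{1/4}U,\qquad|\nu_j^B(S)-\bar\nu_y^B(S)|\lesssim\theta^{1/4}\sigma U.\]
For the other $O(\theta r)$ sites we use \eqref{eq:apriori} and Lemma~\ref{lem:cov}(2). The lemma follows, because $U\sqrt{r(a+R)}\lesssim\omega s_x$, $\sigma U\sqrt r\lesssim s_x$ and $\theta^{1/4}+\theta^{1/2}k^{3\eps}\lesssim k^{-1/48}$.
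\end{proof}

\subsection{The Gaussian approximation}

Write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We need two standard facts.

First, let a gamma variable $Y$ with shape $s\in\alpha\mathbb N$ be an increasing function of a standard Gaussian $g$. The Koml\'os--Major--Tusn\'ady quantile inequality (see \cite{MZ}) says that $|Y-s-\sqrt s\,g|\le C(1+(Y-s)^2/s)$ whenever $|Y-s|\le cs$. With Bernstein's inequality this gives $\|Y-s-\sqrt s\,g\|_{\psi_1}=O(1)$. So, if $g_j^A,g_j^B$ are the increments of $W^A,W^B$,
\begin{equation}\label{eq:KMT}
\|\xi_j-\alpha^{-1/2}g_j^A\|_{\psi_1}\lesssim j^{-1/2},\qquad\|\eta_j-\alpha^{-1/2}g_j^B\|_{\psi_1}\lesssim(n-j+1)^{-1/2}.
\end{equation}

Second, the $\xi_j$ and $\eta_j$ satisfy Poincar\'e inequalities with a common constant. When the shape is at least $1$ they are log-concave with bounded variance, and \cite{Bob} applies. The finitely many remaining laws are covered by Muckenhoupt's criterion~\cite{Muc}. Hence $\|F-\E F\|_{\psi_1}=O(1)$ for every $1$-Lipschitz function $F$ of these variables (see \cite[Chapter~3]{Led}).

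Let $\hat\xi,\hat\eta$ be the variables of the normalised entries, so that
\[\hat\xi_j=\xi_j/\tau+(\tau^{-1}-1)\sqrt{a+j},\qquad\hat\eta_j=\eta_j/\sqrt\tau+2(\tau^{-1/2}-1)\rho_j.\]
The quantile inequality gives $\|\sqrt{mn}(\tau-1)-\alpha^{-1/2}Z\|_{\psi_1}\lesssim m^{-1/2}$. So, outside an event of probability $Ce^{-n^c}$,
\begin{equation}\label{eq:trace}
|Z|\le n^{\eps/2},\qquad\big\|(\hat\xi,\hat\eta)-(\xi,\eta)+\alpha^{-1/2}Z\,(h_*(j))_{j\le n}\big\|_{\ell^2}\le n^{-1/4}.
\end{equation}
On \eqref{eq:trace}, normalisation moves the first $R$ coordinates by $O(n^{\eps/2}\sqrt{R/n}+n^{-1/4})$ in $\ell^2$. This is $O(k^{\eps/2})$, because $k\gtrsim n(r/n)^{3/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
We may assume that $K$ is large and that $K\le n$. Call an event $\mc B$ \emph{negligible} if $\P^*[\mc B\cap\mc E_{2K}(1)]\le Ce^{-K^c}$. Fix a sign, and consider the levels of that sign with $K\le\kappa\le2K$. Their parameters agree up to bounded factors. By \eqref{eq:key}, an event is negligible in each of the following cases.
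\begin{enumerate}
\item[(a)] It has probability at most $Ce^{-n^c}$.
\item[(b)] It depends only on $W^B|_{[0,8K\ell_\pm]}$ and has probability at most $Ce^{-K^c}$.
\item[(c)] It depends only on $W|_{[0,8K\ell_\pm]}$ and has probability at most $Ce^{-(K/\omega)^c}$.
\end{enumerate}
For (c) with the sign $+$, take $K'=8K\ell_+/\ell_-$ in \eqref{eq:key}. Then $K'\lesssim K^2\omega^{-2}$, by \eqref{eq:scales} and $\omega^2\lesssim(a+K\ell_+)/m$.

Consider one sample. The maximal partial sum of $\xi$ or $\eta$ over a block of length $O(1/p)$ has $\psi_1$-norm $O(p^{-1/2})$, and there are $O(k)$ blocks. So outside events of types (b) and (c), the bounds \eqref{eq:regular} hold at all our levels with an extra factor $1/2$. We may also assume \eqref{eq:trace}, by (a). The normalised entries are then regular at these levels. On $\mc G_{2K}$ they are regular at all deeper levels too. So Lemma~\ref{lem:trunc} gives
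\[D(x)=D^R(\hat\xi,\hat\eta)+O(s_x/K).\]

Fix one of our levels, and let $D^{\rm lin}(\xi,\eta)=\sum_j(\xi_j,\eta_j)\cdot\int_{j-1}^jh_x$. The regular $(\xi,\eta)$ form a convex set. By Lemma~\ref{lem:linear}, on this set $(D^R-D^{\rm lin})/s_x$ is $O(k^{-1/48})$-Lipschitz for the norm $\omega\|\xi\|+\|\eta\|$ on the first $R$ coordinates. Extend it to a function $F$ on the whole space with the same Lipschitz constant. Then $F(\hat\xi,\hat\eta)=F(\xi,\eta)+O(k^{\eps/2-1/48})$, and
\[\|F-\E[F\mid\eta]\|_{\psi_1}\lesssim\omega k^{-1/48},\qquad\|\E[F\mid\eta]-\E F\|_{\psi_1}\lesssim k^{-1/48}.\]
Next, \eqref{eq:trace} and $\|h_x\|_{L^2}\lesssim s_x$ give
\[D^{\rm lin}(\hat\xi,\hat\eta)=D^{\rm lin}(\xi,\eta)-\alpha^{-1/2}\langle h_x,h_*\rangle Z+O(s_xn^{-1/4}).\]
Finally, $s_x^{-1}(D^{\rm lin}(\xi,\eta)-\alpha^{-1/2}\int h_x\cdot dW)$ is the sum of a function of $W^A$ and a function of $W^B$. After centring, these have $\psi_1$-norms $O(\omega k^{-1/48})$ and $O(k^{-1/48})$. This follows from \eqref{eq:KMT} and Lemma~\ref{lem:cov}(2), together with the fact that Lemma~\ref{lem:linear} bounds the distance from $h_x$ to a step function, and hence to its own averages over unit cells.

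So, outside events of types (b) and (c),
\[D(x)/s_x=\alpha^{-1/2}X(u)+\text{(a deterministic term)}+O(K^{-1/70}),\]
with $X$ as in \eqref{eq:X} for this sample. The deterministic terms cancel between the two samples. Hence $|\Delta(u)-X(u)|\lesssim K^{-1/70}$, where $X$ is again the normalised difference.

Apply this on a net of $O(K^4)$ levels with spacing $K^{-4}$ in $u$. By Lemma~\ref{lem:trunc}, $\Delta$ is $O(k)$-Lipschitz in $u$ on our range. The probability that $X$ oscillates by more than $1/K$ between neighbouring net points is $O(e^{-K})$. This event depends on $X$ only on an interval of bounded length, so it is negligible by \eqref{eq:past}, Lemma~\ref{lem:persist}(2) and \eqref{eq:key}. As $1/70>\delta$, the event $\mc G_{2K}\setminus\mc G_K$ is covered by $O(K^4)$ negligible events.
\end{proof}

\subsection{The edges}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
On $\mc G_K$, apply Lemma~\ref{lem:trunc} to the normalised entries at depth $4K$, so that $R=\lfloor16K\ell_\pm\rfloor$. Truncation moves the rescaled eigenvalues in $S$ by $O(Ke^{-cK})$, and there are boundedly many of them as $n\to\infty$. It is therefore enough to show, for each fixed $i$, that the distance from the $i$-th rescaled eigenvalue of the truncated pencil to $\Lambda_i$ tends to zero in probability conditionally on $\mc E_K(1)$.

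At a hard edge $R=16K$ is fixed. By \eqref{eq:key} and \eqref{eq:trace}, $\tau\to1$ and $B_j/n\to1$ for $j\le R$, in conditional probability. With $\zeta^2=t/n$, the truncated matrix $H(\zeta)$ is then $t^{-1/2}\operatorname{diag}(A_j)-\mathsf T_0+o(1)$. The first $R/2$ rescaled eigenvalues converge to the model points, and the others tend to infinity.

At a soft edge, write $\ell=\ell_\pm$. Then $\ell\to\infty$, and $\sigma_\pm(j)\sim\sigma_\pm(0)$ for $j\le R$. Let $\zeta^2$ have rescaled position $t$, and write $\psi_j=\ell^{-1/2}f(j/\ell)$. By \eqref{eq:q}, $\ell^2q_j=j/\ell-t+o(1)$. Up to factors $1+o(1)$, the form of $\ell^2(H-\bar H)$ is $-\sum_j\big(f(j/\ell)^2\,\xi_j'+f(j/\ell)f((j+1)/\ell)\,\eta_j'\big)$, where
\[\xi_j'=\pm\Big(\frac{a+j}{\ell\sigma_\pm(0)\sqrt m}\Big)^{1/2}\hat\xi_j,\qquad\eta_j'=\Big(\frac{\sigma_\pm(0)}{\ell\sqrt m}\Big)^{1/2}\hat\eta_j.\]

We claim that the sums of $\xi_j'$ and of $\eta_j'$ over $j\le y\ell$ are uniformly within $o(1)$ of the $W^A$ and $W^B$ components of $2\beta^{-1/2}V^\pm(y)$, in conditional probability. By \eqref{eq:trace} we may remove the hats. Without conditioning, the claim then follows from \eqref{eq:KMT}. The variables involved are $\mc F_{CK}$-measurable, so \eqref{eq:key} transfers the claim and also gives conditional tightness of the two components. The one exception is the sum of the $\xi_j'$ at the upper edge when $\gamma=1$, whose target is zero. Its supremum has $\psi_1$-norm $O_K(\omega)$ and is $\mc F_{K'}$-measurable with $K'=O_K(\omega^{-2})$. Since $\omega\to0$ here, \eqref{eq:key} again applies.

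What remains is deterministic, and is the bounded-interval case of the convergence in \cite{RRV}. By summation by parts, changing a partial sum process by at most $b$ in supremum norm changes the form by $O_K(b)$ times the squared $H^1$ norm of $f$. The same holds for the limiting operator. By the min-max principle we may thus replace the two components by smooth functions. For smooth potentials, the classical convergence of finite differences shows that the $i$-th eigenvalue of $\ell^2H(\zeta)$ is $\Lambda_i-t+o(1)$. This argument is uniform over compact sets of paths and of $t$. Since the negative eigenvalues of $H(\zeta)$ count the eigenvalues of the pencil beyond $\zeta^2$, the lemma follows.
\end{proof}

\section{Integral estimates}\label{sec:integrals}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
(1) The two sign conventions for $h_x$ differ by a multiple of $h_*$, which does not affect \eqref{eq:X}. So we use the sign $+$ for all $x$. Fix $y$, write $\rho=\rho_y$, and put
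\[\mathsf c=\frac{x-m-\rho^2}{2\rho\sqrt m},\qquad\mathsf s=\sqrt{1-\mathsf c^2},\qquad\Theta=\log\frac{1-\mathsf c\mathsf c'+\mathsf s\mathsf s'}{|\mathsf c-\mathsf c'|},\]
where primes refer to a second level $x'\ne x$. We have $|\mathsf c|<1$ exactly when $\rho>|\sqrt x-\sqrt m|$. In that range
\[-\partial_xh_x(y)=\frac{(\sqrt{m-\rho^2},\ \rho+\sqrt m\,\mathsf c)}{2\pi\rho\sqrt m\,\mathsf s},\]
and outside it the derivative is zero. Using $\partial_{\mathsf c}\Theta=-\mathsf s'/(\mathsf s(\mathsf c-\mathsf c'))$ and $d\mathsf c/d(\rho^2)=-(\mathsf c+\rho/\sqrt m)/(2\rho^2)$, we find
\begin{align*}
\partial_xh_x(y)\cdot\partial_{x'}h_{x'}(y)&=\frac{1+\mathsf c\mathsf c'+(\mathsf c+\mathsf c')\rho/\sqrt m}{4\pi^2\rho^2\,\mathsf s\mathsf s'}=\frac1{2\pi^2}\frac{d\Theta}{d(\rho^2)},\\
-\partial_xh_x(y)\cdot h_*(y)&=\frac{1+\mathsf c\rho/\sqrt m}{2\pi\sqrt n\,\rho\,\mathsf s}=\frac1{\pi\sqrt n}\frac{d(\rho\,\mathsf s)}{d(\rho^2)}.
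\end{align*}
Both expressions are nonnegative, which justifies exchanging the order of integration below. Also $\Theta$ and $\rho\,\mathsf s$ vanish at the lower ends of their ranges of $\rho$.

Integrate over $\rho^2\le n$, and from now on evaluate $\mathsf c,\mathsf s,\Theta$ at $\rho=\sqrt n$. We see that the mixed derivative in $x,x'$ of $\langle h_x,h_{x'}\rangle-\langle h_x,h_*\rangle\langle h_{x'},h_*\rangle$ is $(\Theta-2\mathsf s\mathsf s')/(2\pi^2)$. The function
\[\frac{mn}{\pi^2}\big((1-\mathsf c\mathsf c')\,\mathsf s\mathsf s'-(\mathsf c-\mathsf c')^2\,\Theta\big)\]
has the same mixed derivative, since the $\mathsf c$-derivative of the bracket is $-2(\mathsf c-\mathsf c')\Theta-2\mathsf c'\mathsf s\mathsf s'$. Both functions vanish when $x$ or $x'$ is the upper edge, so they agree. Substituting $\mathsf c=\tanh(u/2)$ gives, with $v=|u-u'|$,
\[\Cov(X(u),X(u'))=\cosh\frac v2-\sinh^2\frac v2\,\log\coth\frac v4=2e^{-v}\int_0^1\sqrt{(1-y)(e^v-y)}\,dy.\]
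This is the covariance of \eqref{eq:RL}.

(2) The proportion $\bar\nu_y^A(S)$ of angles $\phi$ with $\lambda(y,\phi)\in S$ is zero for $y\ge r$. For $y<r$ we have $\rho_y-\rho_r\le\rho_yr/n$, and so
\[\bar\nu_y^A(S)\lesssim\Big(\frac{|x-\sigma_\pm(y)^2|}{\rho_y\sqrt m}\Big)^{1/2}\lesssim\Big(\frac{\sigma r}{n\sqrt m}\Big)^{1/2}.\]
For these angles $|\rho_y+\sqrt m\cos\phi|\le\sqrt{\lambda(y,\phi)}\lesssim\sigma$. Also $a+y\le\sigma_+(r)\sigma_-(r)$. Hence
\begin{equation}\label{eq:kernel}
|h_x^A|\lesssim\frac{\omega s_x}{\sqrt r},\qquad|h_x^B|\lesssim\Big(\frac\sigma{\sqrt m}\Big)^{1/2}\frac{s_x}{\sqrt r}.
\end{equation}

(3) By \eqref{eq:kernel}, the coefficient of $Z$ in \eqref{eq:X} is $O(\sqrt{r/n})$. Also $\Var\E[Z\mid\mc F_K]\le K\ell_+/n\lesssim n^{-1/6}$. For an upper level, the remaining term of \eqref{eq:X} contributes $O(K\ell_+/r)=O(K/\kappa)$. For a lower level we have $\sigma/\sqrt m\le(a+r)/m$, so by \eqref{eq:scales} it contributes
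\[\lesssim\frac{K\ell_-}r+\frac{a+r}m\cdot\frac{K\ell_+}r\lesssim\frac K\kappa+n^{-1/6}.\]
Since $\kappa\le n$, this proves (3).

(4) The coefficient of $Z$ tends to zero. For $y<r$ we have $\bar\nu_y^A(S)\sim\pi^{-1}(|x-\sigma_\pm(y)^2|/\sqrt{mn})^{1/2}$. At a soft edge, $|x-\sigma_\pm(y)^2|\sim\sigma_\pm(0)(r-y)/\sqrt n$, and for the relevant angles
\[\pm\big(\sqrt{a+y},\ \rho_y+\sqrt m\cos\phi\big)=\big(2\sqrt m\,\sigma_\pm(0)\big)^{1/2}(e_\pm+o(1)).\]
At a hard edge, $x-\sigma_-(y)^2\sim((a+r)^2-(a+y)^2)/(4n)$, and the same vector is $\sqrt{a+y}\,e_-+o(1)$. So, after rescaling time by $\ell_\pm$, the kernel $h_x$ is asymptotically a positive multiple of $g_\kappa e_\pm$. The multiple is fixed by $\Var X(u)=1$.
\end{proof}

\end{document}
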